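\documentclass{article}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newtheorem*{assRS}{Assumption RS}
\newtheorem{myalg}{Algorithm}
\def\R{\mathbb{R}}
\def\eps{\varepsilon}
\def\Uad{U_{\text{ad}}}
\def\Reg{\mathcal{R}}
\def\Gen{\mathcal{G}}
\def\bigO{\mathcal{O}}
\numberwithin{equation}{section}

\begin{document}

\title{Exact convergence order of the states in an iterative Bregman method for bang-bang control problems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine how fast the states of the iterative Bregman method converge for box-constrained control of the Poisson equation, when the solution is bang-bang with a regular switching set. For generic data the order is $1+\min\{\sigma,1\}$, where $\sigma$ is the infimum of the positive eigenvalues of an explicit operator attached to the switching set. In one dimension every order in $(1,2]$ occurs. In two and three dimensions the order is one, with only a logarithmic gain, although Tikhonov regularization has order two for symmetric bounds. A damped iteration restores order two with a fixed regularization parameter. We also determine how many iterations are needed for the state to reach the noise level.
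\end{abstract}

\section{Introduction}
The subject of this article is the optimal control problem
\begin{equation}\label{P}\tag{\textbf{P}}
\begin{split}
\text{Minimize}&\quad \tfrac12\|Su-z\|^2\\
\text{such that}&\quad u_a\le u\le u_b\quad\text{a.e. in }\Omega .
\end{split}
\end{equation}
The domain $\Omega\subset\R^n$, $n\le3$, is bounded and smooth, the bounds $u_a<u_b$ are constants, and the state $y=Su$ solves $-\Delta y=u$ in $\Omega$, $y=0$ on $\partial\Omega$. We write $\Uad$ for the admissible set, $u^\dagger$ for the solution, $y^\dagger=Su^\dagger$ for its state and $p^\dagger=S(z-y^\dagger)$ for the adjoint state.

Tikhonov regularization adds $\frac\alpha2\|u\|^2$ to the objective. If $|\{|p^\dagger|<\eps\}|\le C\eps$, which is the active set condition with exponent $\kappa=1$, the regularized states satisfy $\|y_\alpha-y^\dagger\|=\bigO(\alpha)$, see \cite{WW11,vD}.

The Bregman iteration \cite{Osher} does not require small parameters. P\"orner and Wachsmuth \cite{PW} adapted it to \eqref{P}. Its $k$-th step is
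\[
\text{Minimize}\quad \tfrac12\|Su-z\|^2+\alpha_kD^{\lambda_{k-1}}(u,u_{k-1}),
\]
where $D^\lambda(u,v)=J(u)-J(v)-(\lambda,u-v)$ and $J=\frac12\|\cdot\|^2+I_{\Uad}$. The role of $1/\alpha$ is taken by $\gamma_k=\sum_{j\le k}1/\alpha_j$. P\"orner \cite{Po} derived a stopping rule from the exponent $\kappa$, and observed that the first step reproduces the Tikhonov estimates for control and state. We ask whether the later steps do so as well. \emph{Does the state $y_k$ behave like the Tikhonov state with $\alpha=1/\gamma_k$, and does $\kappa$ determine when it reaches the noise level?}

For $\kappa=1$ and constant $\alpha_k$, the $L^1$ estimate in \cite[Theorem 4.13]{PW} implies $\min_{j\le k}\|y_j-y^\dagger\|=\bigO(\sqrt{\log k}/k)$. Sharpness has been examined numerically for the controls \cite{PoSharp}. The iteration is also an augmented Lagrangian method for an infeasible problem, for which the general rate $\bigO(\gamma_k^{-1/2})$ is proved in \cite{ACT}. Faster rates in that theory, such as the one in \cite{CG}, concern cases where the closest feasible problem has a Lagrange multiplier. This excludes discontinuous $u^\dagger$. For attainable data, iterating is a standard way to improve on Tikhonov regularization \cite{HG,SH}.

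Both parts of the question have a negative answer. Assume that $\nabla p^\dagger\ne0$ wherever $p^\dagger=0$, so that $\kappa=1$. Let $\Gamma\neq\emptyset$ be the zero set of $p^\dagger$ in $\Omega$, and define an operator $K$ on $L^2(\Omega)$ by
\begin{equation}\label{K}
(Kv,w)=(u_b-u_a)\int_\Gamma\frac{Sv\;Sw}{|\nabla p^\dagger|}\,d\mathcal H^{n-1}.
\end{equation}
Let $\sigma$ be the infimum of its positive eigenvalues. We prove that the state error has the following exact orders.
\begin{center}
\begin{tabular}{l|c|c}
 & $u_a+u_b\ne0$ & $u_a+u_b=0$\\ \hline
Tikhonov (in $\alpha$) & $1$ & $2$\\
Bregman (in $1/\gamma_k$), $n=1$, generic $z$ & $1+\min\{\sigma,1\}$ & $1+\min\{\sigma,1\}$\\
Bregman (in $1/\gamma_k$), $n=2,3$, generic $z$ & $1$ & $1$\\
damped Bregman (in $1/k$), fixed $\alpha$ & $2$ & $2$
\end{tabular}
\end{center}
Generic is meant in the sense of Baire. The Bregman error is always $o(1/(\gamma_k\log\gamma_k))$, and for $n\ge2$ it is generically not $\bigO(1/(\gamma_k\log^{n+3}\gamma_k))$. So the iteration beats Tikhonov regularization for unsymmetric bounds, and can lose a full order for symmetric ones. The reason is that its transition layer is displaced from $\Gamma$, and the displacement is corrected by a linear iteration that runs in the time $\log\gamma_k$.

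The surface measure in \eqref{K} is known from the sensitivity analysis of bang-bang controls \cite{CW} and from the derivative of the signum map \cite{WW25}. Lemma \ref{lem:exp} is a quantitative relative of those results. What is new is the role of $K$ in the iteration, together with the resulting orders and their sharpness.

Section \ref{sec:breg} fixes the setting and Section \ref{sec:state} proves the orders. Section \ref{sec:comp} treats Tikhonov regularization and the damped method. Noise and stopping rules follow in Section \ref{sec:noise}, and examples in Section \ref{sec:ex}.

\paragraph*{Notation.}
The norm and scalar product without subscript are those of $L^2(\Omega)$. We set $\ell=u_b-u_a$ and $m=(u_a+u_b)/2$, and $P$ is the projection of $\R$ onto $[u_a,u_b]$. Positive constants $c,C$ may vary but never depend on $k$ or $\delta$. We write $f\asymp g$ for $cg\le f\le Cg$.

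\section{Bregman iteration}\label{sec:breg}
The operator $S$ is self-adjoint. Since $n\le3$, elliptic regularity and duality give
\begin{equation}\label{reg}
\|Sv\|_{H^2}+\|Sv\|_{C^{0,1/2}(\bar\Omega)}\le C\|v\|,\qquad \|Sv\|\le C\|v\|_{L^1}.
\end{equation}
An admissible $u$ is optimal if and only if $u=u_b$ where $S(z-Su)>0$ and $u=u_a$ where $S(z-Su)<0$. Exact data are taken from $Z=W^{1,\infty}(\Omega)$, so $p^\dagger\in C^2(\bar\Omega)$ by Schauder theory. We work under the usual sufficient condition for $\kappa=1$, see \cite{DH}.

\begin{assRS}[Regular Switching]
The adjoint state $p^\dagger$ takes both signs, and $\nabla p^\dagger(x)\neq0$ at every $x\in\bar\Omega$ with $p^\dagger(x)=0$.
\end{assRS}

Let $\Reg$ be the set of $z\in Z$ for which this holds. From now on $z\in\Reg$. The normal derivative of $p^\dagger$ does not vanish on $\partial\Omega$. Hence $\Gamma$ is a nonempty compact $C^2$ hypersurface in $\Omega$, and a finite set if $n=1$.

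\begin{lemma}\label{lem:open}
The map $z\mapsto p^\dagger$ is continuous from $Z$ to $C^2(\bar\Omega)$, and $\Reg$ is open and nonempty.
\end{lemma}
\begin{proof}
The state $y^\dagger$ is the $L^2$ projection of $z$ onto $S\Uad$, which is compact in $C^1(\bar\Omega)$. So it depends continuously on $z$ in $C^1(\bar\Omega)$, and the Schauder estimate gives the first claim. Assumption RS is stable under $C^1$-small changes of $p^\dagger$. Finally, take a smooth $p$ that vanishes on $\partial\Omega$ and has the properties in RS, and define $u$ by its sign. Then $Su-\Delta p\in\Reg$.
\end{proof}

We call a constant \emph{locally uniform} if one value serves on a neighbourhood of any given $z\in\Reg$. The method of \cite{PW,Po} reads as follows.

\begin{myalg}\label{alg1}
Start from $u_0=P(0)$ and $\mu_0=\lambda_0=0$. For $k=1,2,\dots$:
\begin{enumerate}
\item Let $u_k$ minimize $\frac12\|Su-z\|^2+\alpha_kD^{\lambda_{k-1}}(u,u_{k-1})$, and put $y_k=Su_k$.
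\item Update $\mu_k=\mu_{k-1}+\alpha_k^{-1}(z-y_k)$ and $\lambda_k=S\mu_k$.
\end{enumerate}
\end{myalg}

We assume that $(\alpha_k)_k$ is positive and bounded, and that
\[
\tau_k:=\frac1{\alpha_k\gamma_k}\in(0,1]\qquad\text{satisfies}\qquad\sum_k\tau_k^2<\infty .
\]
This includes $\alpha_k=\alpha k^{-q}$ for all $q\ge0$. For constant $\alpha_k$ we have $\tau_k=1/k$. Put
\[
T_k=\sum_{j=1}^k\tau_j,\qquad \pi_k(s)=\prod_{j=1}^k(1+s\tau_j).
\]

\begin{lemma}\label{lem:par}
We have $\gamma_{k-1}/\gamma_k\to1$, and $T_k-\log\gamma_k$ converges. For $s\ge0$ the sequence $\pi_k(s)\gamma_k^{-s}$ has a positive limit. For $0\le s<1$, with $C$ independent of $s$,
\begin{equation}\label{tail}
\pi_k(s)\le C\gamma_k^s,\qquad \sum_{j\ge k}\frac{\tau_j\pi_{j-1}(s)}{\gamma_j}\le\frac{C}{1-s}\gamma_k^{s-1}.
\end{equation}
\end{lemma}
\begin{proof}
The limits follow from $\gamma_{k-1}/\gamma_k=1-\tau_k$ and $\log(1+x)=x+\bigO(x^2)$. Moreover $\pi_k(s)\le e^{sT_k}\le C\gamma_k^s$ and $\sum_{j\ge k}\tau_j\gamma_j^{s-1}\le\gamma_k^{s-1}+\int_{\gamma_k}^\infty t^{s-2}dt$.
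\end{proof}

We will use repeatedly that a monotone map $G$ on $L^2(\Omega)$ satisfies
\begin{equation}\label{mono}
\|v-\hat v\|\le\|v-\hat v+G(v)-G(\hat v)\| .
\end{equation}
The optimality condition of step 1 is $u_k=P(\lambda_k)$. Thus $\mu_k+\alpha_k^{-1}SP(S\mu_k)=\mu_{k-1}+\alpha_k^{-1}z$. By \eqref{mono}, the iterates for two data $z,\hat z\in L^2(\Omega)$ obey
\begin{equation}\label{dep}
\|\mu_k-\hat\mu_k\|\le\gamma_k\|z-\hat z\|.
\end{equation}
In particular each iterate depends continuously on the data.

As in \cite{PW}, consider $v_k=\mu_k-\gamma_k(z-y^\dagger)$, so that $\lambda_k=\gamma_kp^\dagger+Sv_k$. In terms of the monotone maps
\[
F_t(v)=t\,S\big(P(tp^\dagger+Sv)-u^\dagger\big),\qquad t>0,
\]
the algorithm becomes
\begin{equation}\label{rec}
v_0=0,\qquad v_k+\tau_kF_{\gamma_k}(v_k)=v_{k-1},\qquad \gamma_k(y_k-y^\dagger)=F_{\gamma_k}(v_k).
\end{equation}

\section{Regularization error of the states}\label{sec:state}

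\subsection{Expansion near the switching set}
Write $d\rho=|\nabla p^\dagger|^{-1}d\mathcal H^{n-1}$ and $\Gamma_\xi=\{x\in\Omega:p^\dagger(x)=\xi\}$. Fix $\chi\in C_c^\infty(\Omega)$ with $0\le\chi\le1$ and $\chi=1$ near $\Gamma$, and put $\bar v=-m\Delta\chi$. Then $S\bar v=m$ on $\Gamma$. By Lemma \ref{lem:open}, the same $\chi$ serves for all nearby data.

\begin{lemma}\label{lem:K}
The operator $K$ is compact, self-adjoint and nonnegative, and $Kv=0$ if and only if $Sv=0$ on $\Gamma$. If $n\ge2$, then $\sigma=0$. If $n=1$ and $\Gamma=\{x_1,\dots,x_N\}$, then $K$ has rank $N$, and $\sigma>0$ is the least eigenvalue of the matrix
\[
\left[\frac{\ell\,(G_i,G_j)}{|(p^\dagger)'(x_i)(p^\dagger)'(x_j)|^{1/2}}\right]_{ij},
\]
where $G_i$ is the Green function with pole $x_i$.
\end{lemma}
\begin{proof}
We have $K=\ell V^*V$, where $V:v\mapsto Sv|_\Gamma\in L^2(\Gamma,\rho)$ is compact by \eqref{reg}. The range of $V$ contains the restrictions of all functions in $C_c^\infty(\Omega)$. So its dimension is infinite for $n\ge2$ and equals $N$ for $n=1$. In the latter case the matrix represents $\ell VV^*$.
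\end{proof}

\begin{lemma}\label{lem:layer}
There are locally uniform $\xi_0,C>0$ such that, for $\eps>0$ and $|\xi|\le\xi_0$,
\begin{align}
\int_{\{|p^\dagger|<\eps\}}|f|\,dx&\le C\eps\|f\|_{W^{1,1}}, &&f\in W^{1,1}(\Omega),\label{strip}\\
\Big|\int_{\Gamma_\xi}f\,d\rho-\int_\Gamma f\,d\rho\Big|&\le C\int_{\{|p^\dagger|<|\xi|\}}(|f|+|\nabla f|)\,dx,&&f\in W_0^{1,1}(\Omega).\label{shift}
\end{align}
\end{lemma}
\begin{proof}
Choose $\xi_0$ with $|\nabla p^\dagger|\ge c$ on $\{|p^\dagger|\le2\xi_0\}$. A cutoff gives a vector field $X\in C^1(\bar\Omega)^n$ equal to $\nabla p^\dagger/|\nabla p^\dagger|^2$ on $\{|p^\dagger|\le\xi_0\}$. Both $\xi_0$ and a bound for $\|X\|_{C^1}$ are locally uniform. For $0<\xi\le\xi_0$ the divergence theorem gives
\[
\int_{\Gamma_\xi}f\,d\rho=-\int_{\{p^\dagger>\xi\}}\operatorname{div}(fX)\,dx .
\]
If $f$ vanishes on $\partial\Omega$, this also holds for $\xi=0$, and subtraction gives \eqref{shift}. Negative $\xi$ are treated with $\{p^\dagger<\xi\}$. Applied to $|f|$, the formula gives $\int_{\Gamma_\xi}|f|\,d\rho\le C\|f\|_{W^{1,1}}$. The coarea formula then yields \eqref{strip} for $\eps\le\xi_0$. For larger $\eps$ it is trivial.
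\end{proof}

\begin{lemma}\label{lem:exp}
Let $R_t(v)=F_t(v)-K(v-\bar v)$ and $M>0$. There is a locally uniform $C_M$ such that, for $t>0$ and $\|v\|,\|\hat v\|\le M$,
\begin{equation}\label{rem}
\|R_t(v)\|\le\frac{C_M}t,\qquad\|R_t(v)-R_t(\hat v)\|\le\frac{C_M}t\|v-\hat v\|.
\end{equation}
Moreover $\inf_{\|v\|\le M}\|F_t(v)\|\ge c/t$ for large $t$. The operator $K$ depends continuously on $z\in\Reg$ in the operator norm.
\end{lemma}
\begin{proof}
Choose $\Lambda$ with $\|Sv\|_\infty+|u_a|+|u_b|+1\le\Lambda$ whenever $\|v\|\le M$. For $t\le\Lambda/\xi_0$ the maps $R_t$ are uniformly bounded and Lipschitz on this ball, so we may assume $t>\Lambda/\xi_0$. Let $\|w\|=1$. Put $P_0(\xi)=u_b$ for $\xi>0$ and $P_0(\xi)=u_a$ for $\xi<0$. The coarea formula gives
\[
(F_t(0),w)=\int_{-\Lambda}^\Lambda\big(P(\xi)-P_0(\xi)\big)\int_{\Gamma_{\xi/t}}Sw\,d\rho\,d\xi .
\]
By Lemma \ref{lem:layer} and \eqref{reg}, the inner integral is $\int_\Gamma Sw\,d\rho+\bigO(1/t)$. Since $\int(P-P_0)\,d\xi=-\ell m$, we obtain $\|R_t(0)\|\le C/t$.

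It therefore suffices to prove the second estimate in \eqref{rem}. Let $\tilde P$ be a mollification of $P$ with radius less than one. Then $\tilde P'\ge0$, $\int\tilde P'=\ell$ and $\int|\tilde P''|\le2$. For $\vartheta\in[0,1]$ put
\[
\varphi=S(\hat v+\vartheta(v-\hat v)),\qquad\zeta=S(v-\hat v)\,Sw .
\]
As $H^2(\Omega)$ is an algebra, $\|\zeta\|_{H^2}\le C\|v-\hat v\|$. We have
\[
t\int_\Omega\tilde P'(tp^\dagger+\varphi)\zeta\,dx=\int_{-\Lambda}^\Lambda\int_{\Gamma_{\xi/t}}\tilde P'(\xi+\varphi)\zeta\,d\rho\,d\xi .
\]
With $\Gamma$ in place of $\Gamma_{\xi/t}$, the right-hand side equals $(K(v-\hat v),w)$. By \eqref{shift}, Fubini's theorem and \eqref{strip}, this replacement costs at most
\[
C\int_{\{|p^\dagger|<\Lambda/t\}}\big(\ell|\zeta|+\ell|\nabla\zeta|+2\|\zeta\|_\infty|\nabla\varphi|\big)dx\le\frac{C_M}t\|v-\hat v\|.
\]
Integrating over $\vartheta$ and letting the radius tend to zero proves \eqref{rem}.

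For the lower bound we test with $z-y^\dagger\neq0$:
\[
-t\,(F_t(v),z-y^\dagger)=\int_{-\Lambda}^\Lambda\int_{\Gamma_{\xi/t}}\xi\big(P_0(\xi)-P(\xi+Sv)\big)\,d\rho\,d\xi .
\]
The integrand is nonnegative, so inserting the factor $\chi$ gives a lower bound. After that, $\Gamma_{\xi/t}$ can be replaced by $\Gamma$ with an error of at most $C_M/t$. For real $b$, integration by parts gives
\[
\int_\R\xi\big(P_0(\xi)-P(\xi+b)\big)d\xi=\frac{\ell^3}{24}+\frac\ell2(b-m)^2 .
\]
Hence $t\|F_t(v)\|\,\|z-y^\dagger\|\ge\ell^3\rho(\Gamma)/24-C_M/t$.

Finally, $Kv=F_t(v)-F_t(0)+\bigO(1/t)$ for $\|v\|\le1$, locally uniformly in $z$. For fixed $t$, the difference $F_t(v)-F_t(0)$ is continuous in $z$, uniformly in $v$. So $K$ is continuous.
\end{proof}

\subsection{Upper bounds}
Put $e_k=K(v_k-\bar v)$ and $r_k=R_{\gamma_k}(v_k)$. Then \eqref{rec} reads
\begin{equation}\label{lin}
(I+\tau_kK)(v_k-\bar v)=v_{k-1}-\bar v-\tau_kr_k,\qquad\gamma_k(y_k-y^\dagger)=e_k+r_k .
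\end{equation}
Without $r_k$, this is iterated Tikhonov regularization for the equation $Sv=m$ on $\Gamma$, with total step length $T_k\approx\log\gamma_k$. Let $E_s$ denote the orthogonal projection onto $\ker(K-s)$.

\begin{lemma}\label{lem:amp}
We have $\|v_k\|\le M$ and $\|r_k\|\le C/\gamma_k$. For each eigenvalue $s\in(0,1)$ of $K$, the amplitude $a_s=\lim_{k\to\infty}\pi_k(s)E_se_k$ exists, and
\begin{align}
\|\pi_k(s)E_se_k-a_s\|&\le\frac C{1-s}\gamma_k^{s-1},\label{amp}\\
\pi_k(s)\,\gamma_k\|y_k-y^\dagger\|&\ge\|a_s\|-\frac C{1-s}\gamma_k^{s-1}.\label{low}
\end{align}
The constants $M,C$ are locally uniform and independent of $s$.
\end{lemma}
\begin{proof}
By \eqref{rec} and \eqref{mono},
\[
\|v_k-\bar v\|\le\|v_{k-1}-\bar v\|+\tau_k\|F_{\gamma_k}(\bar v)\|.
\]
Since $F_t(\bar v)=R_t(\bar v)$, the last term is at most $C\tau_k/\gamma_k$, which is summable. This bounds $v_k$, and then \eqref{rem} bounds $r_k$. From \eqref{lin} we get
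\[
\pi_k(s)E_se_k=\pi_{k-1}(s)E_se_{k-1}-s\tau_k\pi_{k-1}(s)E_sr_k .
\]
Now \eqref{tail} gives \eqref{amp}, and \eqref{low} follows from the second identity in \eqref{lin}.
\end{proof}

\begin{theorem}\label{thm:up}
For every $z\in\Reg$ the following holds.
\begin{enumerate}
\item[(i)] The sequence $(v_k)_k$ converges in $L^2(\Omega)$, and $Sv_k\to m$ uniformly on $\Gamma$.
\item[(ii)] As $k\to\infty$,
\[
c\gamma_k^{-2}\le\|y_k-y^\dagger\|=o\Big(\frac1{\gamma_k\log\gamma_k}\Big).
\]
\item[(iii)] Let $n=1$. If $\sigma<1$, then $\gamma_k^{1+\sigma}(y_k-y^\dagger)$ converges to a positive multiple of $a_\sigma$. The error $\|y_k-y^\dagger\|$ is $\bigO(\gamma_k^{-2}\log\gamma_k)$ if $\sigma=1$, and $\bigO(\gamma_k^{-2})$ if $\sigma>1$.
\end{enumerate}
\end{theorem}
\begin{proof}
Put $f_0=-\bar v-\tau_1r_1$ and $f_j=-\tau_{j+1}r_{j+1}$ for $j\ge1$. Then $\sum_j(1+T_j)\|f_j\|<\infty$, and
\begin{equation}\label{duh}
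v_k-\bar v=\sum_{j=0}^{k-1}\pi_j(K)\pi_k(K)^{-1}f_j .
\end{equation}
The operators $\pi_j(K)\pi_k(K)^{-1}$ have norm at most one and converge strongly to $E_0$ as $k\to\infty$. Hence $v_k-\bar v\to E_0\sum_jf_j\in\ker K$. This proves (i).

For $0\le s\le\|K\|$ and $j<k$ we have
\[
T_k\,s\,\frac{\pi_j(s)}{\pi_k(s)}\le\frac{T_ks}{1+s(T_k-T_j)}\le1+T_j\|K\|.
\]
For fixed $j$ and $s$, the left-hand side tends to zero by Lemma \ref{lem:par}. Apply $T_kK$ to \eqref{duh} and use dominated convergence, first in the spectral expansion and then in $j$. This gives $T_ke_k\to0$. Also $T_kr_k\to0$, which proves the upper bound in (ii). The lower bound follows from Lemma \ref{lem:exp}.

For a fixed eigenvalue $s>0$, formula \eqref{duh} yields
\[
\|E_se_k\|\le C\gamma_k^{-s}\Big(1+\sum_{j\le k}\tau_j\gamma_j^{s-1}\Big).
\]
This is $\bigO(\gamma_k^{-s})$ for $s<1$, $\bigO(\gamma_k^{-1}\log\gamma_k)$ for $s=1$ and $\bigO(\gamma_k^{-1})$ for $s>1$. If $n=1$, then $e_k$ is the sum of finitely many such components. Together with \eqref{amp} this proves (iii).
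\end{proof}

\subsection{Lower bounds}
We have to show that the amplitudes do not vanish. Since the starting point of the algorithm is fixed, only the data can be varied. The next lemma changes a given amplitude without changing the solution or the operator $K$.

\begin{lemma}\label{lem:pert}
Let $z\in\Reg$ and $\theta\in(0,1)$. There are $c,\eps_0>0$ with the following property. For each eigenvalue $s\in(0,\theta]$ of $K$ and each $\eps\in(0,\eps_0]$ there is $\hat z\in\Reg$, with the same $u^\dagger$ and $K$ as $z$, such that
\[
\|\hat z-z\|_Z\le\eps,\qquad\|a_s(\hat z)-a_s(z)\|\ge c\,\eps\,s^{n+5/2}.
\]
\end{lemma}
\begin{proof}
Choose $\eps_0\le1$ such that the closed $\eps_0$-ball about $z$ lies in $\Reg$ and the constants of Lemma \ref{lem:amp} are valid on it.

\emph{Step 1: the perturbation.} Let $K\phi=s\phi$ with $\|\phi\|=1$. Then $\ell\int_\Gamma(S\phi)^2d\rho=s$. After a change of sign there is $x_0\in\Gamma$ with $S\phi(x_0)\ge2c_0\sqrt s$, where $2c_0=(\ell\rho(\Gamma))^{-1/2}$. Put
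\[
t=\frac Ls,\qquad h=\frac{\ell}{8t\|\nabla p^\dagger\|_\infty}.
\]
The number $L\ge1$ will be enlarged finitely many times, independently of $s$ and $\eps$. For large $L$ we have $h\le1$ and $B(x_0,h)\subset\Omega$. By \eqref{reg} we may also assume
\begin{equation}\label{ball}
S\phi\ge c_0\sqrt s,\qquad t|p^\dagger|\le\ell/8\qquad\text{on }B(x_0,h).
\end{equation}
Let $x_1=x_0+\frac h2\nabla p^\dagger(x_0)/|\nabla p^\dagger(x_0)|$. For large $L$, Taylor's formula gives $p^\dagger\ge ch-Ch^2>0$ on $B(x_1,h/4)$. Fix $0\le\eta_0\in C_c^\infty(B(0,1/4))$ with $\|\Delta\eta_0\|_{W^{1,\infty}}=1$, and set
\[
\eta(x)=\eps h^3\eta_0\Big(\frac{x-x_1}h\Big),\qquad\hat z=z-\Delta\eta .
\]
Then $\|\hat z-z\|_Z\le\eps$ and $\|\eta\|_{L^1}=\eps h^{n+3}\|\eta_0\|_{L^1}$. The function $S(\hat z-y^\dagger)=p^\dagger+\eta$ has the sign of $p^\dagger$ and agrees with it near $\Gamma$. So $u^\dagger$ and $K$ are unchanged.

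\emph{Step 2: the change of the amplitude.} Let $\hat v_k$ belong to $\hat z$, while $F_t$ and $R_t$ still refer to $z$. Put $w_k=\hat v_k-v_k$ and
\[
g_k=P(\gamma_kp^\dagger+S\hat v_k+\gamma_k\eta)-P(\gamma_kp^\dagger+S\hat v_k),\qquad\omega_k=\alpha_k^{-1}\|g_k\|_{L^1}.
\]
We have $0\le g_k\le\gamma_k\eta$. Also $g_k=0$ for large $k$, because $\hat v_k$ is bounded and $p^\dagger>0$ on $\operatorname{supp}\eta$. Subtracting the two recursions \eqref{rec} gives
\[
w_k+\tau_k\big(F_{\gamma_k}(\hat v_k)-F_{\gamma_k}(v_k)\big)=w_{k-1}-\alpha_k^{-1}Sg_k .
\]
By \eqref{mono} and \eqref{reg},
\begin{equation}\label{wk}
\|w_k\|\le C\sum_{j\le k}\omega_j .
\end{equation}
Testing the same equation with $\phi$, and using \eqref{rem} and \eqref{ball}, we find
\[
(1+s\tau_k)(w_k,\phi)\le(w_{k-1},\phi)-c_0\sqrt s\,\omega_k+C\tau_k\gamma_k^{-1}\|w_k\| .
\]
Multiply by $\pi_{k-1}(s)\ge1$ and sum over $k$. Insert \eqref{wk}, exchange the sums and use \eqref{tail}. Since $\hat e_k-e_k=Kw_k$, the result is
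\begin{equation}\label{key}
\frac1s\big(a_s(z)-a_s(\hat z),\phi\big)=-\lim_{k\to\infty}\pi_k(s)(w_k,\phi)\ge\sum_j\omega_j\big(c_0\sqrt s-C_1\gamma_j^{s-1}\big),
\end{equation}
where $C_1$ is independent of $s$, $\eps$ and $L$.

\emph{Step 3: estimate of the sum.} As $s^{-s}\le2$, we have $t^{s-1}\le2L^{\theta-1}\sqrt s$. So for large $L$ the terms in \eqref{key} with $\gamma_j>t$ are nonnegative. For the others, $\omega_j\le\alpha_j^{-1}\gamma_j\|\eta\|_{L^1}$ gives
\[
\sum_{\gamma_j\le t}\omega_j\gamma_j^{s-1}\le t^{1+s}\|\eta\|_{L^1}\le2L^{\theta-1}\sqrt s\,t^2\|\eta\|_{L^1}.
\]
Now let $t/2<\gamma_j\le t$. On $\operatorname{supp}\eta$ we have $|\gamma_jp^\dagger|\le\ell/8$ and
\begin{gather*}
|Sv_j-m|\le\max_\Gamma|Sv_j-m|+Ch^{1/2},\\
|Sw_j|\le Ct^2\|\eta\|_{L^1}\le Ch^{n+1},\qquad\gamma_j\eta\le Ch^2 .
\end{gather*}
Since $\gamma_j>L/2$ and $h\le C/L$, Theorem \ref{thm:up}(i) shows that each of these three bounds is below $\ell/8$ for large $L$. Both arguments of $P$ in $g_j$ then lie in $[u_a,u_b]$ on $\operatorname{supp}\eta$, so $g_j=\gamma_j\eta$.

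Because $\gamma_{j-1}/\gamma_j\to1$, the sum of $\alpha_j^{-1}$ over these indices is at least $t/4$ for large $L$. Thus $\sum_{\gamma_j\le t}\omega_j\ge t^2\|\eta\|_{L^1}/8$, and the right-hand side of \eqref{key} is at least
\[
\big(c_0/8-2C_1L^{\theta-1}\big)\sqrt s\,t^2\|\eta\|_{L^1}.
\]
Fix $L$ so that the bracket is positive. This expression is then $c\,\eps s^{n+3/2}$.
\end{proof}

We can now prove the main result.

\begin{theorem}\label{thm:main}
There is a dense $G_\delta$ subset $\Gen$ of $\Reg$, depending on $(\alpha_k)_k$, such that for $z\in\Gen$
\begin{equation}\label{order}
\lim_{k\to\infty}\frac{-\log\|y_k-y^\dagger\|}{\log\gamma_k}=1+\min\{\sigma,1\}.
\end{equation}
Moreover, for $z\in\Gen$:
\begin{enumerate}
\item[(i)] If $n=1$ and $\sigma<1$, then $\gamma_k^{1+\sigma}(y_k-y^\dagger)$ converges to a nonzero eigenfunction of $K$ with eigenvalue $\sigma$.
\item[(ii)] If $n\ge2$, then $\limsup_{k\to\infty}\gamma_k(\log\gamma_k)^{n+3}\|y_k-y^\dagger\|=\infty$.
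\end{enumerate}
\end{theorem}
\begin{proof}
For $\theta\in(0,1)$ let $W_\theta$ be the set of $z\in\Reg$ such that $a_s\ne0$ for some eigenvalue $s\in(0,\theta)$.

We first show that $W_\theta$ is open. Take such $z$ and $s$, and let $d$ be the multiplicity of $s$. Fix $k$ so large that the right-hand side of \eqref{amp} is below $\|a_s\|/(4d)$ for all nearby data and all their eigenvalues in $(0,\theta)$. As $\hat z\to z$, we have $\hat K\to K$ in norm and $\hat e_k\to e_k$. The eigenvalue $s$ splits into at most $d$ eigenvalues $\hat s\to s$, whose projections have a sum tending to $E_s$. Therefore
\[
\sum_{\hat s}\pi_k(\hat s)\hat E_{\hat s}\hat e_k\to\pi_k(s)E_se_k .
\]
The limit has norm at least $\frac34\|a_s\|$. For $\hat z$ near $z$, one summand therefore has norm above $\|a_s\|/(2d)$. Its amplitude is nonzero by \eqref{amp}, so $\hat z\in W_\theta$.

It follows that $W_\theta\cup(\Reg\setminus\overline{W_\theta})$ is open and dense in $\Reg$. Let $\Gen_0$ be the intersection of these sets over rational $\theta$. By Lemma \ref{lem:pert}, every $z\in\Reg$ with $\sigma<\theta$ belongs to $\overline{W_\theta}$. So $z\in\Gen_0$ lies in $W_\theta$ for all rational $\theta\in(\sigma,1)$.

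If $n=1$ and $\sigma<1$, choosing $\theta$ just above $\sigma$ gives $a_\sigma\ne0$. Theorem \ref{thm:up} then yields (i), and it also yields \eqref{order} for all values of $\sigma$. We take $\Gen=\Gen_0$ for $n=1$. If $n\ge2$, there are arbitrarily small $s$ with $a_s\ne0$. Then \eqref{order} follows from \eqref{low} and Theorem \ref{thm:up}(ii).

For (ii), consider the open sets
\[
O_N=\{z\in\Reg:\ \gamma_k(\log\gamma_k)^{n+3}\|y_k-y^\dagger\|>N\text{ for some }k\ge N\}.
\]
Fix $z\in\Reg$ and $\eps\le\eps_0$, and apply Lemma \ref{lem:pert} with $\theta=1/2$ to a small eigenvalue $s$. One of $z$ and $\hat z$ has $\|a_s\|\ge c\eps s^{n+5/2}$. Let $k$ be the first index with $\gamma_k\ge e^{1/s}$. For small $s$ we have $k\ge N$ and $\gamma_k\le2e^{1/s}$, hence $\pi_k(s)\le C$. For that datum, \eqref{low} gives
\[
\gamma_k(\log\gamma_k)^{n+3}\|y_k-y^\dagger\|\ge s^{-n-3}\big(c\eps s^{n+5/2}-Ce^{-1/(2s)}\big).
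\]
This exceeds $N$ for small $s$. So each $O_N$ is dense, and we take $\Gen=\Gen_0\cap\bigcap_NO_N$. In all dimensions $\Gen$ is dense by Baire's theorem.
\end{proof}

\section{Tikhonov regularization and a damped iteration}\label{sec:comp}

\begin{theorem}\label{thm:tik}
For $z\in\Reg$ and $\alpha\to0$, the Tikhonov states satisfy
\[
y_\alpha-y^\dagger=-\alpha(I+K)^{-1}K\bar v+\bigO(\alpha^2).
\]
We have $\|y_\alpha-y^\dagger\|\asymp\alpha$ if $m\ne0$, and $\|y_\alpha-y^\dagger\|\asymp\alpha^2$ if $m=0$.
\end{theorem}
\begin{proof}
Put $t=1/\alpha$ and $v=t(y^\dagger-y_\alpha)$. The optimality condition $u_\alpha=P(tS(z-y_\alpha))$ gives $v+F_t(v)=0$. By \eqref{mono}, $\|v\|\le\|F_t(0)\|\le C$. Then \eqref{rem} yields $v+K(v-\bar v)=\bigO(\alpha)$, which is the expansion. Since $(K\bar v,\bar v)=\ell m^2\rho(\Gamma)$, its leading term vanishes exactly for $m=0$. The lower bound in that case is part of Lemma \ref{lem:exp}.
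\end{proof}

The Bregman iteration loses accuracy because early state errors remain in $v_k$. We can remove them by the averaging of Halpern \cite{Ha}, with weights as in \cite{SS}. For its use in augmented primal-dual methods see \cite{LCYW}. We also centre the penalty at $m$. Each step is still a Tikhonov problem with a fixed parameter.

\begin{myalg}\label{alg2}
Fix $\alpha>0$, and let $\mu_0=0$ and $\beta_k=\frac{k-1}{k+1}$. For $k=1,2,\dots$:
\begin{enumerate}
\item Let $u_k$ minimize $\frac12\|Su-z-\alpha\beta_k\mu_{k-1}\|^2+\frac\alpha2\|u-m\|^2$ over $\Uad$, and put $y_k=Su_k$.
\item Update $\mu_k=\beta_k\mu_{k-1}+\alpha^{-1}(z-y_k)$.
\end{enumerate}
\end{myalg}

\begin{theorem}\label{thm:damp}
For every $z\in\Reg$, Algorithm \ref{alg2} satisfies $\|y_k-y^\dagger\|\asymp k^{-2}$ as $k\to\infty$.
\end{theorem}
\begin{proof}
Passing to $u-m$ and $z-Sm$ leaves $p^\dagger$ unchanged, so we may assume $m=0$ and $\bar v=0$. Then $u_k=P(S\mu_k)$. The numbers $t_k=(k+2)/(3\alpha)$ satisfy $t_k=\beta_kt_{k-1}+1/\alpha$. Hence $v_k=\mu_k-t_k(z-y^\dagger)$ obeys
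\[
v_k+\frac3{k+2}F_{t_k}(v_k)=\beta_kv_{k-1}.
\]
By \eqref{mono} and $\|F_t(0)\|\le C/t$ we get $\|v_k\|\le\beta_k\|v_{k-1}\|+C(k+2)^{-2}$. Thus $k(k+1)\|v_k\|\le(k-1)k\|v_{k-1}\|+C$, and $\|v_k\|\le C/k$. Lemma \ref{lem:exp} now gives $t_k\|y_k-y^\dagger\|=\|F_{t_k}(v_k)\|\asymp1/k$.
\end{proof}

\section{Noise error and stopping rules}\label{sec:noise}
Let $z^\delta\in L^2(\Omega)$ with $\|z^\delta-z\|\le\delta$, and mark the corresponding iterates by $\delta$. Assumption RS is needed only for $z$.

\begin{lemma}\label{lem:noise}
For both algorithms there is $C_0$ such that, for all $k$ and $\delta$,
\[
\|u_k^\delta-u_k\|_{L^1}+\|y_k^\delta-y_k\|\le C_0\delta .
\]
\end{lemma}
\begin{proof}
Consider Algorithm \ref{alg1}. By \eqref{dep}, $d=\|\lambda_k^\delta-\lambda_k\|_\infty\le C\gamma_k\delta$. We have $|u_k^\delta-u_k|\le\min\{d,\ell\}$. Since $v_k$ is bounded, the two controls agree outside $\{|p^\dagger|<(C+d)/\gamma_k\}$. By \eqref{strip},
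\[
\|u_k^\delta-u_k\|_{L^1}\le C\gamma_k^{-1}(1+d)\min\{d,\ell\}\le Cd/\gamma_k\le C\delta .
\]
The state estimate follows from \eqref{reg}. For Algorithm \ref{alg2}, \eqref{mono} and induction give $\|\mu_k^\delta-\mu_k\|\le t_k\delta$. The same argument then applies with $t_k$ in place of $\gamma_k$.
\end{proof}

Fix $\Theta>C_0$, and let $k^*(\delta)$ be the first index $k\ge1$ with $\|y_k^\delta-y^\dagger\|\le\Theta\delta$. No stopping rule can deliver this accuracy earlier. For comparison, let $k(\delta)$ be the a priori index of \cite{Po} for $\alpha_k=\alpha$ and $\kappa=1$. Given $\tau>0$, it is the largest $k$ such that
\[
\delta^2\sum_{i=1}^j(\alpha^{-2}+\gamma_{i-1}^2)\le\tau\Big(1+\sum_{i=1}^j\frac1i\Big)\qquad\text{for all }j\le k .
\]

\begin{theorem}\label{thm:stop}
The following holds as $\delta\to0$.
\begin{enumerate}
\item[(i)] For Algorithm \ref{alg1} and $z\in\Gen$, we have $\gamma_{k^*(\delta)}=\delta^{-1/(1+\min\{\sigma,1\})+o(1)}$.
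\item[(ii)] If in addition $\alpha_k$ is constant, then $\|y^\delta_{k(\delta)}-y^\dagger\|=\bigO(\delta)$ if and only if $\sigma\ge1/2$. In particular this fails for $n\ge2$.
\item[(iii)] For Algorithm \ref{alg2} and every $z\in\Reg$, we have $k^*(\delta)\asymp\delta^{-1/2}$. Every index $k\ge\delta^{-1/2}$ gives $\|y_k^\delta-y^\dagger\|\le C\delta$.
\end{enumerate}
\end{theorem}
\begin{proof}
By Lemma \ref{lem:noise}, $k^*=k^*(\delta)$ is finite and $\|y_{k^*}-y^\dagger\|\le(\Theta+C_0)\delta$. Each $u_k$ is continuous and $u^\dagger$ is not, so $y_k\ne y^\dagger$ for all $k$. Hence $k^*\to\infty$, and minimality gives $\|y_{k^*-1}-y^\dagger\|>(\Theta-C_0)\delta$. Now (i) follows from \eqref{order}. Part (iii) follows from Theorem \ref{thm:damp} and Lemma \ref{lem:noise}.

For $k=k(\delta)$ we have $k\to\infty$ and $\delta\asymp k^{-3/2}\sqrt{\log k}$. By Lemma \ref{lem:noise}, the estimate in (ii) is equivalent to $\|y_k-y^\dagger\|=\bigO(k^{-3/2}\sqrt{\log k})$ along these indices. This holds for $\sigma\ge1/2$ by Theorem \ref{thm:up}(iii), and fails for $\sigma<1/2$ by \eqref{order}.
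\end{proof}

\section{Examples}\label{sec:ex}
In both examples $u_a=-1$ and $u_b=1$, so Tikhonov regularization has order two. We prescribe $p^\dagger$ and set $u^\dagger=\operatorname{sign}p^\dagger$ and $z=Su^\dagger-\Delta p^\dagger$. The examples show that symmetric test problems can hide the generic order.

\subsection{Example 1}
Let $\Omega=(-1,1)$ and $p^\dagger=-b\sin(\pi x)$ with $b>0$. For $b=1$ this is Example 2 of \cite{Po}, once the source term there is absorbed into $z$. We have $\Gamma=\{0\}$ and $G_1=(1-|x|)/2$, so $\|G_1\|^2=1/6$ and
\[
\sigma=\frac1{3\pi b}.
\]
Since $z$ is odd, all $v_k$ are odd. Hence $e_k=0$ and $\|y_k-y^\dagger\|\asymp\gamma_k^{-2}$. If $\sigma<1$, Lemma \ref{lem:pert} provides arbitrarily small smooth perturbations of $z$, with the same optimal control, for which
\[
\|y_k-y^\dagger\|\asymp\gamma_k^{-1-1/(3\pi b)}.
\]
For $b=1$ the order drops from $2$ to $1.106\ldots$. Varying $b$ produces every order in $(1,2)$, always with the same $u^\dagger$ and with $\kappa=1$.

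\subsection{Example 2}
Let $\Omega$ be the unit disc and $p^\dagger=(1-|x|^2)(|x|^2-\frac14)$. Then $\Gamma$ is the circle of radius $\frac12$, on which $|\nabla p^\dagger|=\frac34$. All $v_k$ are radial. On radial functions $K$ has rank one, with eigenfunction $\phi=-\frac12\log\max\{|x|,\frac12\}$ and eigenvalue
\[
s_0=\frac{8}{3\pi}\|\phi\|^2=\frac14-\frac{\log2}6=0.134\ldots
\]
So $\|y_k-y^\dagger\|=\bigO(\gamma_k^{-1-s_0})$. For generic nearby data the order is one, by Theorem \ref{thm:main}.

\begin{remark}
For $n\ge2$, Theorems \ref{thm:up} and \ref{thm:main} place the best generic power of $\log\gamma_k$ between $1$ and $n+3$. We have not determined it. Assumption RS also excludes singular arcs, degenerate zeros of $p^\dagger$, and switching curves that cross or meet the boundary. The exact orders in those cases, which include the other examples of \cite{Po}, remain open.
\end{remark}

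\end{document}
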